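# On-Demand Sampling with a Single Potential: A Short Proof for Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghtalab, Jordan and Zhao showed that a model that is $\varepsilon$-optimal on the worst of $n$ distributions can be learned from $O(\varepsilon^{-2}(\log|\mathcal H|+n\log(n/\delta)))$ on-demand samples. Their main theorem is more general: it allows several convex losses and any online learner. We give a short, self-contained proof of that theorem. The proof bounds the expectation of one potential, built from the reciprocal of a mixture weight, and applies Markov's inequality. It uses no bandit regret theorem, no separate concentration lemma and no equilibrium argument. It also gives explicit constants and removes the term of the original bound that depends on the diameter of the parameter space.

## 1 Introduction

Collaborative learning [4], agnostic federated learning [17] and group distributionally robust optimization (group DRO) [20] all ask for one model with small risk on each of $n$ distributions. Haghtalab, Jordan and Zhao [12] proved that if the algorithm may choose where each sample comes from, the price of having $n$ distributions is only additive. Their main theorem [12, Theorem 4.1] concerns $m$ convex losses, a parameter space of diameter $R$, and any online learner with regret $\sqrt{\gamma T}$. It states that $2T$ samples give, with probability $1-\delta$, excess worst-case risk

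$$
O\left(\sqrt{\frac{\gamma+n\log(nm/\delta)+R\log(1/\delta)}{T}}\right). \tag{1}
$$

Their other upper bounds are deduced from this one.

The proofs we know of play the learner against an *auditor*, which searches for hard distributions with a bandit algorithm. Each player's regret is bounded on the observed data, and the two bounds are then transferred to the true risks. The hardest ingredient is a high-probability bandit regret bound against an adaptive opponent.

We analyze both players together, through a single conditional expectation. Table 1 lists what this replaces.

| Step | In [12] | Here |
|---|---|---|
| Auditor's regret | Cited high-probability regret theorem for bandits with side observations | The inequality $\frac{1+y}{1+x}\le 1+y-x+x^2$ |
| From samples to risks | For each player, a second run of its algorithm on the noise, then Azuma–Hoeffding | Markov's inequality for one potential |
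| From regret to optimality | Approximate min-max equilibrium | Cancellation inside the same potential |

*Table 1: Ingredients of the two proofs.*

Our results are as follows.

- *Multi-distribution learning.* Theorem 4.1 proves (1), without the term $R\log(1/\delta)$, under the same assumptions and with the same $2T$ samples. Our auditor simply checks a uniformly random distribution in each round. Section 4.1 shows that the proof also covers the bandit auditor of [12].
- *Collaborative learning.* Corollary 5.1 recovers the bound for finite classes [12, Theorem 5.1].
- *Group DRO and agnostic federated learning.* Corollary 6.1 recovers the bound in terms of the Bregman radius [12, Theorem 6.1].

The lower bound [12, Theorem 5.3] is a separate result, which we do not reprove.

### 1.1 Related Work

**Earlier proofs.** Playing an arbitrary online learner against a bandit algorithm to minimize a maximum loss appears in Shalev-Shwartz and Wexler [21]. For group DRO, Zhang et al. [22] combine mirror descent with Exp3-IX. Bai et al. [3] allow a varying number of samples per round. Both bound the two players' regrets separately.

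The shortest earlier route we know combines Neu's analysis of Exp3-IX [19] with online-to-batch conversion [5]. Neu's analysis needs a pathwise regret inequality, an identity for the bias of the loss estimates, and a concentration lemma applied to both the comparator and the second-order terms. Further martingale bounds then pass from sampled losses to risks. The three-line Lemma 3.1 and the potential in Theorem 4.1 replace all of these steps.

**Sources of the algorithm.** The learner and the two-sample template are those of [12]. Our auditor uses the Prod update of Cesa-Bianchi, Mansour and Stoltz [6]. Querying one action while playing another was studied by Avner, Mannor and Shamir [2]. Cotter, Gupta and Pfeifer [7] update a distribution over constraints using uniformly sampled constraints. The experiments in [12] also use an auditor that samples uniformly, although their theorem does not cover it.

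**Sources of the analysis.** Joint potentials in which two players' first-order terms cancel go back to Grigoriadis and Khachiyan [11] and Koufogiannakis and Young [14]. Ene and Nguyen [9] and Liu et al. [15] bound exponential moments of potentials that contain a Bregman divergence. Ours is of this kind, since $\log(1/q(a))$ is the relative entropy of the point mass at $a$ with respect to $q$. The benefit of making an exponentiated estimate linear in an unbiased one is visible in [1, 19]. Comparing with one fixed optimal model is standard in online-to-batch conversion [5]. Our contribution is the particular potential and one-step inequality that make these ideas into a complete proof of (1).

## 2 Preliminaries

Logarithms are natural, and $\Delta(A)$ is the set of probability distributions on a finite set $A$.

### 2.1 Multi-Distribution Learning

We use the setting of [12]. There are unknown distributions $D_1,\dots,D_n$ on a space $\mathcal Z$, a convex compact Euclidean parameter set $\Theta$, and losses $\ell_1,\dots,\ell_m:\Theta\times\mathcal Z\to[0,1]$. Each $\ell_j(\cdot,z)$ is convex, with gradient bounded by $1$ in a fixed norm $\|\cdot\|$. An algorithm may request a fresh sample from any $D_i$ at any time. Its sample complexity is the total number of requests.

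Let $A=[n]\times[m]$ and $N=nm$. For $a=(i,j)\in A$ and $q\in\Delta(A)$, define

$$
\mathcal R_a(\theta)=\mathbb E_{z\sim D_i}[\ell_j(\theta,z)],\qquad
\mathcal R_q(\theta)=\sum_{a\in A}q(a)\mathcal R_a(\theta),\qquad
\mathrm{OPT}=\min_{\theta\in\Theta}\max_{a\in A}\mathcal R_a(\theta).
$$

Fix a minimizer $\theta^*$, so that $\mathcal R_q(\theta^*)\le\mathrm{OPT}$ for every $q$. A parameter $\theta$ is *$\varepsilon$-optimal* if $\max_a\mathcal R_a(\theta)\le\mathrm{OPT}+\varepsilon$.

### 2.2 Technical Background

**Online learning.** An online algorithm $\mathcal Q$ has *regret guarantee $\gamma$* at horizon $T$ if, for all vectors $g_1,\dots,g_T$ of norm at most $1$, its choices $\theta_t=\mathcal Q(g_1,\dots,g_{t-1})\in\Theta$ satisfy

$$
\sum_{t=1}^T\langle g_t,\theta_t-\theta\rangle\le\sqrt{\gamma T}\qquad\text{for all }\theta\in\Theta. \tag{2}
$$

This $\gamma$ is written $\gamma_T(\mathcal Q_\Theta)$ in [12]. As there, $\mathcal Q$ is an input to the main theorem.

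**Scalar inequalities.** We use $1+u\le e^u$ for all $u$, and $e^u\le1+u+u^2$ for $u\le1$. We also use

$$
\frac{1+y}{1+x}\le 1+y-x+x^2\qquad(x,y\ge0), \tag{3}
$$

which holds because $y/(1+x)\le y$ and $(1+x)(1-x+x^2)=1+x^3\ge1$.

## 3 Overview of Our Approach

The auditor maintains a distribution $q\in\Delta(A)$ from which the learner draws its training data. Suppose that the risk on some pair $a$ stays well above the risk on the mixture $q$. Then the auditor keeps increasing $q(a)$, and $1/q(a)$ shrinks geometrically in expectation. This cannot last long, because $1/q(a)$ starts at $N$ and is never less than $1$.

The following update, with step size $\eta>0$, produces this drift.

> **Audit$(q,\theta)$.** Draw $k$ uniformly from $[n]$, and draw $z\sim D_k$. For every $j\in[m]$, multiply $q(k,j)$ by $1+n\eta\,\ell_j(\theta,z)$. Normalize and return the result.

**Lemma 3.1.** *Let $q\in\Delta(A)$ have positive entries, let $\theta\in\Theta$, and let $q'=\mathrm{Audit}(q,\theta)$. For every $a\in A$,*

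$$
\mathbb E\left[\frac{q(a)}{q'(a)}\right]\le\exp\Big(\eta\big(\mathcal R_q(\theta)-\mathcal R_a(\theta)\big)+n\eta^2\Big).
$$

*Proof.* For $b=(i,j)$, put $x_b=n\eta\,\mathbf 1[k=i]\,\ell_j(\theta,z)\ge0$. Since $k=i$ with probability $1/n$, we have $\mathbb E[x_b]=\eta\mathcal R_b(\theta)$ and $\mathbb E[x_b^2]\le n\eta^2$. By (3),

$$
\frac{q(a)}{q'(a)}=\frac{1+\langle q,x\rangle}{1+x_a}\le1+\langle q,x\rangle-x_a+x_a^2 .
$$

Take expectations and use $1+u\le e^u$. ∎

The risk estimates $x_b/\eta$ can be as large as $n$. Such large values are the usual obstacle to high-probability bounds under partial feedback. They do no harm here, because the numerator is linear in them and a large denominator only helps.

## 4 Multi-Distribution Learning

> **Algorithm 1.**
>
> **Input:** an online algorithm $\mathcal Q$, a horizon $T$ and a step size $\eta$.
>
> Let $q_1$ be uniform on $A$. For $t=1,\dots,T$:
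>
> 1. Set $\theta_t=\mathcal Q(g_1,\dots,g_{t-1})$.
> 2. Draw $(i,j)\sim q_t$ and $z\sim D_i$. Set $f_t=\ell_j(\cdot,z)$ and $g_t=\nabla f_t(\theta_t)$.
> 3. Using fresh randomness, set $q_{t+1}=\mathrm{Audit}(q_t,\theta_t)$.
>
> **Return** $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

**Theorem 4.1.** *Let $T\ge1$ and $\delta\in(0,1)$, and let $\mathcal Q$ have regret guarantee $\gamma$ at horizon $T$. Put $L=\log(N^2/\delta)$ and $\eta=\sqrt{L/((n+1)T)}$. Algorithm 1 uses $2T$ samples and, with probability at least $1-\delta$, returns $\bar\theta\in\Theta$ with*

$$
\max_{a\in A}\mathcal R_a(\bar\theta)\le\mathrm{OPT}+\sqrt{\frac{\gamma}{T}}+2\sqrt{\frac{(n+1)L}{T}} .
$$

*Proof.* Each round uses two samples. The last term of the bound equals $2(n+1)\eta$ and risks lie in $[0,1]$, so we may assume $\eta\le1$. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds, which determine $\theta_t$ and $q_t$.

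Put $d_t=f_t(\theta_t)-f_t(\theta^*)$. Then $|d_t|\le1$ and $\mathbb E_t[d_t]\ge\mathcal R_{q_t}(\theta_t)-\mathrm{OPT}$, so

$$
\mathbb E_t\big[e^{-\eta d_t}\big]\le1-\eta\,\mathbb E_t[d_t]+\eta^2\le\exp\Big(\eta\big(\mathrm{OPT}-\mathcal R_{q_t}(\theta_t)\big)+\eta^2\Big). \tag{4}
$$

Fix $a\in A$ and define, for $0\le t\le T$, the potential

$$
\Phi_t=\frac1{q_{t+1}(a)}\exp\Big(\eta\sum_{s=1}^t\big(\mathcal R_a(\theta_s)-\mathrm{OPT}-d_s\big)\Big).
$$

Steps 2 and 3 are independent given the earlier rounds. Hence Lemma 3.1 and (4) give

$$
\mathbb E_t\left[\frac{\Phi_t}{\Phi_{t-1}}\right]
=e^{\eta(\mathcal R_a(\theta_t)-\mathrm{OPT})}\;\mathbb E_t\left[\frac{q_t(a)}{q_{t+1}(a)}\right]\mathbb E_t\big[e^{-\eta d_t}\big]
\le e^{(n+1)\eta^2},
$$

because the three terms linear in $\eta$ sum to zero. Since $\Phi_0=N$, we get $\mathbb E[\Phi_T]\le Ne^{(n+1)\eta^2T}=Ne^L$. By Markov's inequality, with probability at least $1-\delta/N$,

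$$
\Phi_T\le (N^2/\delta)\,e^L=e^{2L}.
$$

On the other hand, convexity and (2) give $\sum_td_t\le\sum_t\langle g_t,\theta_t-\theta^*\rangle\le\sqrt{\gamma T}$. Convexity also gives $\sum_t\mathcal R_a(\theta_t)\ge T\,\mathcal R_a(\bar\theta)$. As $q_{T+1}(a)\le1$, we always have

$$
\log\Phi_T\ge\eta T\Big(\mathcal R_a(\bar\theta)-\mathrm{OPT}-\sqrt{\gamma/T}\Big).
$$

So, with probability at least $1-\delta/N$,

$$
\mathcal R_a(\bar\theta)-\mathrm{OPT}-\sqrt{\gamma/T}\le\frac{2L}{\eta T}=2\sqrt{\frac{(n+1)L}{T}} .
$$

A union bound over the $N$ choices of $a$ completes the proof. ∎

Since $L\le2\log(nm/\delta)$, this proves (1). In terms of accuracy, $\bar\theta$ is $\varepsilon$-optimal with probability at least $1-\delta$ whenever

$$
T\ge\varepsilon^{-2}\big(2\gamma+8(n+1)L\big). \tag{5}
$$

### 4.1 The Original Auditor

The sample complexity bound is now proved, and nothing later depends on this subsection. We include it because [12] states its theorem for a particular auditor, a high-probability variant of ELP [16] in the style of Neu [19], whose parameters are left unspecified. We take this to be exponential weights with implicit exploration [13, 19], with the exploration offset equal to the step size.

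> **Bandit-Audit$(q,\theta)$.** Let $p_i=\sum_jq(i,j)$. Draw $k\sim p$ and $z\sim D_k$. Return $q'(b)\propto q(b)e^{-y_b}$, where
> $$y_{(i,j)}=\eta\,\mathbf 1[k=i]\,\frac{1-\ell_j(\theta,z)}{p_i+\eta}.$$

**Lemma 4.2.** *Lemma 3.1 holds for Bandit-Audit with $2n\eta^2$ in place of $n\eta^2$.*

*Proof.* We have $q(a)/q'(a)=UV$, where $U=e^{y_a}\ge1$ and $V=\sum_bq(b)e^{-y_b}\le1$. Thus $UV\le U+V-1$.

Write $a=(i,j)$ and $c=1-\ell_j(\theta,z)$. If $k\ne i$, then $U=1$. If $k=i$, then $y_a<1$ and

$$
U\le\frac1{1-y_a}=1+\frac{\eta c}{p_i+\eta-\eta c}\le1+\frac{\eta c}{p_i}.
$$

Hence $\mathbb E[U]\le1+\eta(1-\mathcal R_a(\theta))$.

For any pair $b=(i,j)$,

$$
\mathbb E[y_b]=\frac{\eta p_i}{p_i+\eta}\big(1-\mathcal R_b(\theta)\big)\ge\eta\big(1-\mathcal R_b(\theta)\big)-\frac{\eta^2}{p_i},
\qquad
\mathbb E[y_b^2]\le\frac{\eta^2}{p_i}.
$$

Using $e^{-y}\le1-y+y^2$ and $\sum_{i,j}q(i,j)/p_i=n$, we obtain $\mathbb E[V]\le1-\eta(1-\mathcal R_q(\theta))+2n\eta^2$. Therefore

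$$
\mathbb E[UV]\le1+\eta\big(\mathcal R_q(\theta)-\mathcal R_a(\theta)\big)+2n\eta^2,
$$

and $1+u\le e^u$ gives the claim. ∎

The proof of Theorem 4.1 uses the form of the update only through Lemma 3.1. The theorem therefore holds for Bandit-Audit too, with $n+1$ replaced by $2n+1$ in both the step size and the bound.

## 5 Collaborative Learning

Let $\mathcal H$ be a finite class and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ an arbitrary loss. The risk of a randomized hypothesis is its expected risk, and the benchmark is $\mathrm{OPT}_{\mathcal H}=\min_{h\in\mathcal H}\max_i\mathbb E_{z\sim D_i}[\ell(h,z)]$.

**Corollary 5.1.** *For $\varepsilon,\delta\in(0,1)$, there is an algorithm that uses*

$$
2\left\lceil 8\varepsilon^{-2}\big(\log|\mathcal H|+(n+1)\log(n^2/\delta)\big)\right\rceil
$$

*samples and, with probability at least $1-\delta$, returns a randomized hypothesis with risk at most $\mathrm{OPT}_{\mathcal H}+\varepsilon$ on every $D_i$.*

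*Proof.* Take $m=1$, $\Theta=\Delta(\mathcal H)$ and the linear loss $\sum_h\theta(h)\ell(h,z)$. Its gradient is bounded by $1$ in the maximum norm, and $\mathrm{OPT}\le\mathrm{OPT}_{\mathcal H}$. By (5), it suffices to exhibit an online algorithm with $\gamma=4\log|\mathcal H|$.

Hedge [10] is one, and we recall the standard argument. Let $\beta=\sqrt{\log|\mathcal H|/T}$ and $\theta_t(h)\propto\exp(-\beta\sum_{s<t}g_s(h))$. If $\beta=0$, the regret is zero. If $\beta>1$, the trivial regret bound $2T$ suffices. Otherwise, for every $h$,

$$
e^{-\beta\sum_tg_t(h)}\le\sum_{h'}e^{-\beta\sum_tg_t(h')}
=|\mathcal H|\prod_t\big\langle\theta_t,e^{-\beta g_t}\big\rangle
\le|\mathcal H|\,e^{-\beta\sum_t\langle\theta_t,g_t\rangle+\beta^2T}.
$$

Taking logarithms bounds the regret by $\beta^{-1}\log|\mathcal H|+\beta T=2\sqrt{T\log|\mathcal H|}$. ∎

For binary classifiers, the majority vote agrees at each point with at least half the mass of $\bar\theta$. Its loss is therefore at most twice that of $\bar\theta$. Running the algorithm with accuracy $\varepsilon/2$ gives the deterministic guarantee $2\,\mathrm{OPT}_{\mathcal H}+\varepsilon$ of [12].

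## 6 Group DRO and Agnostic Federated Learning

Both problems are the case $m=1$ of Section 2.1. Let $\omega$ be a distance-generating function on $\Theta$ that is $1$-strongly convex in the norm dual to $\|\cdot\|$, and let $\theta^c$ be its minimizer. The Bregman radius is

$$
D_\Theta=\max_{u\in\Theta}\big\{\omega(u)-\omega(\theta^c)-\langle\nabla\omega(\theta^c),u-\theta^c\rangle\big\}.
$$

**Corollary 6.1.** *For $\varepsilon,\delta\in(0,1)$, Algorithm 1 with online mirror descent returns an $\varepsilon$-optimal $\bar\theta\in\Theta$ with probability at least $1-\delta$, using*

$$
2\left\lceil\varepsilon^{-2}\big(4D_\Theta+8(n+1)\log(n^2/\delta)\big)\right\rceil
$$

*samples.*

*Proof.* On linear costs of norm at most $1$, mirror descent started at $\theta^c$ with step size $\beta$ has regret at most $D_\Theta/\beta+\beta T/2$ [8, 18]. Optimizing $\beta$ gives (2) with $\gamma=2D_\Theta$. Now apply (5). ∎

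## 7 Conclusions

The additive sample complexity of multi-distribution learning follows from a one-round calculation. The auditor's update compares the risk on a fixed distribution with the risk on the current mixture. The learner's sample compares the risk on that mixture with $\mathrm{OPT}$. When the two estimates are multiplied, the mixture cancels, and Markov's inequality gives the theorem. The proof also shows that only the learner's $T$ samples need to be requested on demand, since the auditor's can all be collected before learning begins.
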